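# OPRS: Unbiased On-Policy Tree Search at Twice the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree search finds rare high-return trajectories by inspecting finished rollouts and returning to their most promising states. This use of hindsight biases branch-weighted policy gradients, and OPTS-TTPO accepts the bias in exchange for coverage. We ask how much extra budget buys the same coverage without it. The answer is a factor of two. In every finite-horizon MDP with finitely many histories, any on-policy tree search is matched in expected best return, at no more than twice its expected cost, by a search that never rewinds and has positive, exactly unbiased branch weights. Cost may count rollouts or transitions, the dynamics may be stochastic, and the constant is optimal. The construction, On-Policy Race Search (OPRS), races two rollouts and splits the winner. If all children of a node must be fixed at once, as in the Branch Aggregation Lemma, the optimal factor for retaining a $1-\delta$ fraction of the return is $(1+o(1))\ln(1/\delta)$. When the value function has bounded upward ratios, it suffices as a guide: OPRS finds a success of probability $p$ in $O(1+\ln(1/p))$ expected rollouts and improves the estimator's second moment by a power of $p$. No constant factor is possible if branches ignore one another, budgets are hard caps, or states are hidden.

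## 1 Introduction

A policy-gradient estimate learns only from the trajectories it contains. Lu et al. [1] improve its coverage with *on-policy tree trajectories*, which attach fresh policy rollouts to visited states. Their Branch Aggregation Lemma shows that a weighted tree is unbiased when each node's children and weights are fixed before its outgoing transitions are drawn. Their search method, OPTS, chooses branch points after seeing outcomes, so it falls outside the lemma. They argue that useful allocation needs such choices, and they bound the resulting bias.

We ask what those choices are worth. **How much more budget does a search need to find equally good trajectories if it must weight each transition before seeing it?**

**Core challenges.** First, reweighting OPTS cannot solve the problem. With binary returns, every unbiased convex weighting of its leaves discards all successes found by expansion (Section 3.1). Second, a search that fixes weights in advance must reserve a rollout wherever it might later branch. Reserving one everywhere costs a factor of the horizon, which is thousands of tokens for a language model. Third, the comparison should hold against every adaptive search, including the best one for the given MDP.

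**Our solution.** One reserve is enough if it moves. OPRS keeps two rollouts and always advances the one that is behind. When that rollout ends, the leader is split. The better of two rollouts is at least as promising as a single one, and the worse one forces the branch point to move past its own peak. Together these facts show that each split gains at least half as much as a rollout placed in hindsight.

We make four contributions. **(1) The exact price of hindsight.** Twice the expected budget always suffices, and no smaller factor does (Theorem 1). **(2) The price within the Branch Aggregation Lemma.** For child sets fixed at once with uniform weights, we find the optimal factor to leading order (Theorem 2). **(3) A guarantee for value guidance.** We bound the cost and second moment when states are ranked by their values (Theorem 3). **(4) The limits of the comparison.** Three natural changes to the model each destroy the constant factor (Section 4).

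## 2 Related Work

**Learning from adaptive trees.** OPTS-TTPO [1] supplies our objects and our question. SIPO [2] corrects the selection effect approximately with an order-statistic model. EPIG-Tree [3] and Branching Policy Optimization [4] use branches to reduce gradient variance. These works do not compare the coverage of unbiased trees with that of the best adaptive search.

**Search with recall.** Reservation indices originate with Weitzman [5] and extend to branching search [6, 7]. Azarmehr, Behnezhad and Ghafari [8] show that an optimal search of a Markov chain with rewinding always resumes from the best state seen. Our Lemma 2 is a version of these results for complete rollouts, and serves only as the benchmark. A polynomial gap between adaptive and non-adaptive rewinding is known for identifying hidden states [9]. We restrict a different ability: our searches adapt freely but cannot rewind. Theorem 1 resembles the prophet inequality [10], with the factor two placed on cost.

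**Multilevel splitting.** Apart from its treatment of ties and stopping, our race is adaptive multilevel splitting [11] with two replicas. Bréhier et al. [12] prove that such schemes are unbiased for any ranking of states, and Lemma 1 uses the same martingale principle. In the idealized continuous setting, two replicas take $2\ln(1/p)$ iterations on average and give second moment $p^{3/2}$ [13].

The splitting mechanism and its unbiasedness are therefore known. To our knowledge, the comparison with all rewinding searches and the sharp factors in Theorems 1 and 2 are new.

## 3 OPRS

Proofs are in Appendices A–D.

**On-policy tree trajectories.** Fix an MDP with horizon $n$ and a policy $\pi_\theta$. A state records the whole history, and we assume finitely many states. The policy and environment then define a Markov chain on a finite tree. A terminal state is a trajectory $\tau$, with return $G(\tau)$. We fix a nonterminal root $s_o$; for a random root, apply the results conditionally.

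A *search* starts with one rollout at $s_o$. Using its observations and private randomness, it repeatedly chooses one of three operations:

- **Advance** an unfinished rollout by one fresh on-policy transition.
- **Split** an unfinished rollout into two at its current node.
- **Rewind**, that is, start a new rollout at any nonterminal node visited so far.

A node is an occurrence of a state in the sampled tree. As in [1], every rollout is eventually completed. The number $K$ of rollouts, which equals the number of leaves, must have finite mean.

Starting a rollout at $s$ costs $\ell(s)>0$. This applies to the first rollout and to each Split or Rewind. Taking $\ell\equiv1$ counts rollouts. Taking $\ell(s)$ to be the expected remaining length counts transitions in expectation. For a search $\mathcal A$, write
$$
R(\mathcal A):=\mathbb E\max_{\text{leaves }\tau}G(\tau),
\qquad
C(\mathcal A):=\mathbb E[\text{total cost}].
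$$
For binary returns, $R$ is the probability that the tree contains a success.

### 3.1 Forward Search: Which Trees Can Be Weighted in Advance?

A search is **forward** if it never rewinds. It is **committed** if, in addition, it never splits at a node that already has a sampled child. Committed searches satisfy the condition of the Branch Aggregation Lemma, where the information at a node is everything observed before its first outgoing transition.

In a forward search, give the first rollout weight one. At each Split, divide its weight in positive proportions chosen at that moment. Let $w_\tau$ be the final weight of leaf $\tau$, and let $W(x)$ be the total leaf weight below transition $x$. The local weights of [1] are $\alpha_{p,c}=W(c)/W(p)$, with $W=1$ at the root. A committed search can use uniform local weights.

For a critic $V$ with temporal-difference residuals $\delta_x^V$, mean-backup TreeGAE and the tree gradient of [1] are
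$$
\widehat A_x=\delta_x^V+\gamma\lambda\sum_{c\in\mathcal C(x)}\alpha_{x,c}\widehat A_c,
\qquad
\widehat g=\sum_xW(x)\gamma^{d(x)}\widehat A_x\nabla_\theta\log\pi_\theta(a_x\mid s_x).
$$
Here $\mathcal C(x)$ is the child set and $d(x)$ is the depth. Let $\widehat g_{\rm ch}(\tau)$ be the same estimator on a single chain.

**Lemma 1 (Forward aggregation).** *For every forward search and every function $H$ of a trajectory,*
$$
\mathbb E\sum_\tau w_\tau H(\tau)=\mathbb E_{\tau\sim\pi_\theta}H(\tau).
$$
*In particular, $\widehat g$ has the same mean as $\widehat g_{\rm ch}$ and no larger covariance. Conversely, suppose a search has positive local weights that sum to one at each nonterminal node, each known before its transition is sampled. Then a forward search produces the same tree at the same cost.*

Thus forward search adds no bias for any critic. Its mean is $\nabla J(\theta)$ whenever the chain estimator is unbiased, for example with exact values.

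**Why the search must change.** Take $\gamma=1$, a binary terminal reward, and a critic with values in $[0,1]$. On its first chain, the OPTS score telescopes to
$$
-\sum_{k=t}^{n-1}\widehat A_{x_k}=\sum_{k=t}^{n-1}\lambda^{k-t}\bigl(V(s_k)-G\bigr).
$$
OPTS expands only at a positive score, so it never expands a successful first chain. For any nonnegative leaf weights summing to one, this event alone contributes $J$ to $\mathbb E\sum_\tau w_\tau G(\tau)$. Unbiasedness for $J$ therefore forces weight zero on every success found later.

### 3.2 The Race: What Is Hindsight Worth?

A *score* is a real function $\varphi$ on states. For a rollout $s_0=s,s_1,\ldots$, define
$$
\bar\varphi(s):=\mathbb E\max_{t\ge0}\varphi(s_t),
\qquad
\operatorname{gap}_\varphi(s):=\bar\varphi(s)-\varphi(s).
$$
The gap is zero at terminal states.

**Race.** A race starts with two rollouts at the same node, a *runner* and a *waiter*, and repeats the following step:

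1. If the runner's current score strictly exceeds the waiter's, they exchange roles.
2. Otherwise, if the runner is terminal, the race ends and the waiter wins.
3. Otherwise, advance the runner.

**On-Policy Race Search.** While the current rollout is unfinished, OPRS splits it into two of equal weight, races them, and makes the winner the current rollout.

OPRS is forward and uses only the ranking induced by $\varphi$. It can also be run with whole suffixes generated in advance, since its decisions ignore the waiter's continuation. Apart from ties, it then rebranches where the better suffix first passes the peak of the worse one.

**The index.** For a price $\mu>0$, let $\sigma_\mu=G$ at terminal states. Working backward, define $\sigma_\mu(s)$ as the solution $z$ of
$$
\mathbb E\Bigl(\max_{t\ge1}\sigma_\mu(s_t)-z\Bigr)^+=\mu\ell(s). \tag{1}
$$
The left side is continuous and decreases from infinity to zero, strictly while positive. Hence the solution is unique, and $\operatorname{gap}_{\sigma_\mu}=\mu\ell$ at nonterminal states.

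**Theorem 1 (Hindsight is worth a factor of two).** *For every search $\mathcal A$ there is a forward search $\mathcal B$ with*
$$
R(\mathcal B)\ge R(\mathcal A),\qquad C(\mathcal B)\le2\,C(\mathcal A).
$$
*The search $\mathcal B$ draws one of two prices $\mu$ at the start and runs OPRS with score $\sigma_\mu$.*

*The constant is optimal. For every $k>1$ and $\zeta>0$, there is an MDP with deterministic dynamics and binary returns in which some search succeeds almost surely with $\mathbb EK=k$, while every forward search that succeeds almost surely has $\mathbb EK\ge2k-1-\zeta$.*

The theorem applies to OPTS with any critic, backup rule or length penalty. The index depends on the model, as does the optimal rewinding search. However, the main estimate (Lemma 4) holds for any score whose gap is bounded below.

### 3.3 Committed Search: What Does the Original Lemma Cost?

OPRS may split the waiter again after a sibling has failed, so it need not be committed. A committed search cannot always match the return exactly, because all children of the root may fail. We therefore allow a relative loss $\delta\in(0,1)$.

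Let $\Lambda(\delta)$ be the infimum of the factors $\Lambda$ with the following property. For every MDP with $G\ge0$, every cost $\ell$ and every search $\mathcal A$, some committed search $\mathcal B$ satisfies
$$
R(\mathcal B)\ge(1-\delta)R(\mathcal A),\qquad C(\mathcal B)\le\Lambda\,C(\mathcal A).
$$

**Theorem 2 (Price of commitment).** *$\Lambda(\delta)$ is finite for every $\delta\in(0,1)$, and as $\delta\to0$,*
$$
\ln\frac1\delta\le\Lambda(\delta)\le\ln\frac1\delta+4\ln\ln\frac1\delta+O(1).
$$

The lower bound already holds at horizon one. To leading order, commitment costs no more on a deep tree than on a single coin.

### 3.4 Value Guidance: Is a Critic Enough?

Let $G\in\{0,1\}$, let $v(s)$ be the probability of success from $s$, and suppose $p:=v(s_o)>0$. Assume that $v(s')\le\kappa v(s)$ along every transition, for some $\kappa>1$. Put
$$
b:=\frac{\kappa-1}{\ln\kappa},\qquad a:=\frac1{2+3\log_2\kappa}.
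$$

**Theorem 3 (Value-ranked OPRS).** *Rank states by $v$, with successful terminal states on top. Then OPRS succeeds almost surely, and*
$$
\mathbb EK\le2+2b\ln(1/p).
$$
*Every search that succeeds almost surely has $\mathbb EK\ge1+\ln(1/p)$. Moreover, the total weight $Z=\sum_\tau w_\tau G(\tau)$ that OPRS gives to successes satisfies*
$$
\mathbb EZ=p,\qquad \mathbb EZ^2\le4p^{1+a}.
$$

A single chain has second moment $p$, so for fixed $\kappa$ a logarithmic number of rollouts buys a polynomial gain. If trajectory score vectors $\nabla_\theta\log\pi_\theta(\tau)$ have norm at most $L$, the tree REINFORCE gradient has second moment at most $4L^2p^{1+a}$. As $\kappa\to1$, the rate $2b$ and the exponent $1+a$ approach the idealized values $2$ and $3/2$ of [13].

The cost bound tolerates critic error. If the critic is within a factor $e^{\pm\epsilon}$ of $v$ and $2b\epsilon<1$, then
$$
\mathbb EK\le\frac{2+2b\ln(1/p)+2b\epsilon}{1-2b\epsilon}. \tag{2}
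$$

## 4 Limiting Examples

These examples are exact, and their proofs are in Appendix E. The *ladder* has rungs $0,\ldots,n$. From rung $i<n$, the policy fails with probability $\varepsilon$ and climbs one rung with probability $\rho=1-\varepsilon$. Reaching rung $n$ is a success, so $p=\rho^n$. Rewinding to the last rung after each failure succeeds almost surely, with
$$
k=1+n\varepsilon/\rho \tag{3}
$$
expected rollouts.

### 4.1 Branches That Ignore One Another

**Setup.** Call a committed search *isolated* if a node's number of children depends only on its own prefix, its address in the tree, and a random seed. This is the narrowest reading of prefix measurability.

**Proposition 1.** *On the ladder, an isolated search with success probability $R$ has $\mathbb EK\ge R\rho^2(k-1)^2/2$.*

> **Takeaway 1.** The constant factor requires information from other branches. Without it, the budget can grow quadratically.

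### 4.2 Hard Caps

**Setup.** We replace the expected budget by an almost-sure bound on $K$.

**Proposition 2.** *On the ladder, a search with $K\le2$ succeeds with probability $(1+n\varepsilon)p$. A forward search with $K\le m$ succeeds with probability at most $2^{m-1}p$.*

> **Takeaway 2.** No fixed cap matches even one rewind. Budgets must be compared on average over trees.

### 4.3 Hidden States

**Setup.** The searcher now sees only part of each state, so an outcome may reveal new facts about its prefix.

**Proposition 3.** *In this model, for horizon $n\ge2$ and $\ell\equiv1$, the optimal factor in Theorem 1 lies between $n-1$ and $n+1$.*

> **Takeaway 3.** Hindsight can be worth a factor of the horizon when outcomes expose information that was unavailable at the branch point.

## 5 Conclusion

With observed states and expected budgets, the coverage of any on-policy tree search is available without search-induced bias at twice the cost, and the factor is sharp. The original Branch Aggregation Lemma also admits a horizon-free factor for any fixed relative loss.

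The general construction needs a model-dependent ranking, and we have not tested learned rankings. Unbiasedness concerns mean backup and the per-tree gradient sum; it does not cover max backup or division by a random batch size. Our lower bounds concern weights fixed before their transitions are sampled, rather than all unbiased estimators. Learning the index from rollout peaks through Equation (1) is a natural next step.

## Appendix A: Forward Aggregation

**Proof of Lemma 1. Part I: Recovery of the chain mean.** Let $f(s)=\mathbb E[H(\tau)\mid s]$. Consider $\sum_iw_if(s_i)$, summed over all rollouts with their current weights and states. A Split leaves this sum unchanged, and an Advance preserves its conditional mean. It is therefore a bounded martingale. It starts at $f(s_o)$ and ends almost surely at $\sum_\tau w_\tau H(\tau)$, which proves the identity.

**Part II: The gradient.** Unrolling TreeGAE gives
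$$
W(x)\widehat A_x=\sum_{u\succeq x}W(u)(\gamma\lambda)^{d(u)-d(x)}\delta_u^V,
$$
where $u$ ranges over $x$ and its descendants. Substituting $W(u)=\sum_{\tau\ni u}w_\tau$ yields the pathwise identity $\widehat g=\sum_\tau w_\tau\widehat g_{\rm ch}(\tau)$, also noted in [1]. Part I shows that the means agree. For any vector $y$, Jensen's inequality and Part I give
$$
\mathbb E(y^\top\widehat g)^2\le\mathbb E\sum_\tau w_\tau\bigl(y^\top\widehat g_{\rm ch}(\tau)\bigr)^2=\mathbb E(y^\top\widehat g_{\rm ch})^2.
$$

**Part III: The converse.** Keep one unfinished rollout at each nonterminal node whose sampled children have total local weight below one. By positivity, the given search can sample a child only at such a node. If that child brings the total to one, advance the rollout. Otherwise, split it and advance one copy. By normalization, no unfinished rollout remains at the end.

The trees agree. So do the costs, since each equals $\ell(s_o)+\sum_p(|\mathcal C(p)|-1)\ell(s_p)$, summed over nonterminal nodes. $\square$

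## Appendix B: The Factor of Two

### B.1 A Ceiling for Every Search

**Lemma 2.** *If $\operatorname{gap}_\varphi\le\mu\ell$ at all nonterminal states, then every search $\mathcal A$ satisfies*
$$
\mathbb E\max_{\text{leaves }\tau}\varphi(\tau)-\mu C(\mathcal A)\le\varphi(s_o).
$$

**Proof.** Draw each rollout in full when it is started, and reveal it as it advances. In a Split, one copy keeps its existing continuation and the other receives a new one.

Let $\mathcal G_j$ be generated by the search's seed and the first $j$ full rollouts. Let $M_j$ be the largest score on them, with $M_0=\varphi(s_o)$. Whether rollout $j+1$ is started, and its starting state $s$, are $\mathcal G_j$-measurable. Since $s$ has been visited, $\varphi(s)\le M_j$. On the event that this rollout is started,
$$
\mathbb E[M_{j+1}-M_j\mid\mathcal G_j]
=\mathbb E\Bigl[\bigl(\max_t\varphi(s_t)-M_j\bigr)^+\Bigm|\mathcal G_j\Bigr]
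\le\operatorname{gap}_\varphi(s)\le\mu\ell(s).
$$
Summing these nonnegative increments gives $\mathbb EM_K\le\varphi(s_o)+\mu C(\mathcal A)$. Every leaf has score at most $M_K$. $\square$

### B.2 Progress of a Race

Let $q(s)$ be the probability that a rollout from $s$ ever exceeds the score $\varphi(s)$.

**Lemma 3 (Race inequality).** *Let $s'$ be the winner's state in a race from a nonterminal state $s$, and let $I=\mathbf 1\{s'\ne s\}$. Then:*

*(a) $\Pr(I=1)=q(s)$. If $I=1$, then $\varphi(s')>\varphi(s)$ and the winner's node has no sampled child.*

*(b) $\mathbb E[\varphi(s')+\bar\varphi(s')]\ge2\bar\varphi(s)$.*

*(c) $\mathbb E[I(\bar\varphi(s')-\varphi(s))]\ge\operatorname{gap}_\varphi(s)$.*

**Proof.** If the first runner never exceeds $\varphi(s)$, the waiter wins at $s$. Otherwise, every later waiter has a higher score and stands at a node it has just created. This proves (a).

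Draw both rollouts in full from $s$, and let $M_1,M_2$ be their peak scores, with $M_1$ belonging to the first runner. Each has mean $\bar\varphi(s)$.

When the race ends, $\varphi(s')$ is the largest score revealed during it. The loser has been revealed completely, so its peak is at most $\varphi(s')$. The winner's peak is the peak of its continuation from $s'$, which is still unrevealed. By the Markov property,
$$
\min(M_1,M_2)\le\varphi(s'),\qquad
\mathbb E[\max(M_1,M_2)\mid\text{revealed race}]=\bar\varphi(s').
$$
Adding these and taking expectations proves (b). Finally, $M_1=\varphi(s)$ when $I=0$, so
$$
\mathbb E[I(\bar\varphi(s')-\varphi(s))]\ge\mathbb E[I(M_1-\varphi(s))]=\operatorname{gap}_\varphi(s).\qquad\square
$$

**Lemma 4 (Guarantee for any score).** *Let $\mu>0$. Suppose $\operatorname{gap}_\varphi(s)\ge\mu\ell(s)$ at every nonterminal $s$ with $\varphi(s)\ge\varphi(s_o)$. Then OPRS has finite expected cost $C$, and its last winner $\tau^\star$ satisfies $\varphi(\tau^\star)\ge\varphi(s_o)$ and*
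$$
\mathbb E\varphi(\tau^\star)-\tfrac\mu2C\ge\varphi(s_o).
$$

**Proof.** Let $S_0=s_o$, let $S_j$ be the winner's state after race $j$, and let $N$ be the first index at which it is terminal. The scores $\varphi(S_j)$ are nondecreasing. Put $\Psi=\varphi+\bar\varphi$. On $\{j<N\}$, Lemma 3(b) gives
$$
\mathbb E[\Psi(S_{j+1})\mid S_0,\ldots,S_j]\ge\Psi(S_j)+\operatorname{gap}_\varphi(S_j)\ge\Psi(S_j)+\mu\ell(S_j).
$$
Sum up to $N\wedge t$. Since $\Psi$ is bounded and $\min\ell>0$, we get $\mathbb EN<\infty$. Letting $t\to\infty$ gives
$$
\mu\,\mathbb E\sum_{j<N}\ell(S_j)\le2\,\mathbb E\varphi(\tau^\star)-2\varphi(s_o)-\operatorname{gap}_\varphi(s_o).
$$
The total cost is $\ell(s_o)+\sum_{j<N}\ell(S_j)$, and $\mu\ell(s_o)\le\operatorname{gap}_\varphi(s_o)$. The claim follows. $\square$

### B.3 From Prices to Budgets

**Lemma 5.** *Let $(r_i,y_i)$ be finitely many points. Suppose that for every $\mu>0$, some $i$ satisfies $r_i-\mu y_i\ge r-\mu y$. Then a convex combination $(r',y')$ of at most two of the points has $r'\ge r$ and $y'\le y$.*

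**Proof.** Let $P$ be their convex hull. The set $P+(-\infty,0]\times[0,\infty)$ is closed and convex. If it omits $(r,y)$, strict separation gives $u,w\ge0$ with $ur-wy>\max_i(ur_i-wy_i)$. A small perturbation makes $u$ and $w$ positive, which contradicts the hypothesis at $\mu=w/u$.

Hence some point of $P$ has the required inequalities. Increase its first coordinate as far as $P$ allows. The resulting point lies on a segment between two of the given points. $\square$

**Proof of Theorem 1. Part I: Upper bound.** Let $\mathcal B_\mu$ be OPRS with score $\sigma_\mu$. Lemmas 2 and 4 give
$$
R(\mathcal B_\mu)-\tfrac\mu2C(\mathcal B_\mu)\ge\sigma_\mu(s_o)\ge R(\mathcal A)-\mu C(\mathcal A).
$$
There are finitely many rankings of the states, and hence finitely many distinct searches $\mathcal B_\mu$. Apply Lemma 5 to the points $(R(\mathcal B_\mu),C(\mathcal B_\mu)/2)$.

**Part II: Lower bound.** Consider a forward search that succeeds almost surely on the ladder. Let $Y$ be geometric, with $\Pr(Y\ge j)=\rho^j$ for $j\ge0$. Assign an imaginary height to each rollout. A failed rollout receives the last rung it reached. Every other rollout, including a successful one, receives its current rung plus an independent copy of $Y$. Let $\Phi$ be the expected maximum height, averaged over these copies only.

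An Advance preserves the conditional mean of $\Phi$, because it reveals the first step of a geometric variable. A Split adds a height $i+Y'$ beside an existing height $i+Y$. It therefore raises $\Phi$ by at most
$$
\mathbb E(Y'-Y)^+=\frac\rho{1-\rho}-\frac{\rho^2}{1-\rho^2}=\frac\rho{1-\rho^2}.
$$
Initially $\Phi=\mathbb EY$, and at the end $\Phi\ge n+\mathbb EY$. Throughout, $0\le\Phi\le n+K\,\mathbb EY$, so optional stopping applies. Using (3),
$$
\mathbb EK-1\ge\frac{n(1-\rho^2)}\rho=(2-\varepsilon)(k-1).
$$
Fix $k$, choose $\varepsilon$ to satisfy (3), and let $n\to\infty$. Then $\varepsilon\to0$. $\square$

## Appendix C: Committed Search

**Proof of Theorem 2.** Fix $\mu>0$. Write $\sigma=\sigma_\mu$ and $e=\operatorname{gap}_\sigma$. At nonterminal states, $e=\mu\ell>0$ and hence $q>0$. For $\eta\in(0,1/2)$, set
$$
\beta=\frac{\ln(1/\eta)}{1-\eta},\qquad
\vartheta=\frac{2\beta+1}{1-2\eta},\qquad
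\Gamma=\frac{2\vartheta}{1-\eta}.
$$
For a race from $s$, put $D=\sigma(s')-\sigma(s)\ge0$. Parts (c) and (b) of Lemma 3 become
$$
\mathbb E[I(D+e(s'))]\ge e(s),\qquad
\mathbb E[I(2D+e(s'))]\ge(1+q(s))e(s). \tag{C.1}
$$
For the second inequality, we subtracted the contribution $(1-q(s))e(s)$ of the event $I=0$.

**Part I: A recursive search.** The procedure $\mathrm{Descend}$ acts on a rollout at a childless node with state $s$. If $s$ is terminal, it returns $s$. Otherwise, it splits the rollout at once into $m=\lceil\beta/q(s)\rceil$ pairs and races them one pair at a time. Whenever a race has $I=1$, it calls $\mathrm{Descend}$ on the winner. It returns the first terminal state returned by such a call, and fails if all pairs are used up.

Leftover rollouts are completed without splitting. By Lemma 3(a), the procedure is committed.

Define three quantities for a call at $s$:

- $z(s)$ is the probability that it returns a state.
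- $U(s)$ is the expectation of $G(\text{returned state})-\sigma(s)$, counted as zero on failure.
- $B(s)$ is $\mu$ times the expected cost of its splits, including those of recursive calls.

We claim that
$$
z(s)\ge1-\eta,\qquad U(s)\ge(1-\eta)e(s),\qquad \Gamma U(s)-B(s)\ge\vartheta e(s). \tag{C.2}
$$

*Base case.* At a terminal state, $z=1$ and $U=B=e=0$.

*Induction step.* Assume (C.2) at all deeper states, and write $q=q(s)$. An attempt consists of a race and any resulting call. Attempts are independent and identically distributed, so
$$
1-z(s)=\bigl(1-\mathbb E[Iz(s')]\bigr)^m\le\exp(-mq(1-\eta))\le\eta.
$$
Let $\nu\ge1$ be the expected number of attempts made. Wald's identity gives
$$
\begin{aligned}
z(s)&=\nu\,\mathbb E[Iz(s')],\\
U(s)&=\nu\,\mathbb E[I(U(s')+Dz(s'))],\\
B(s)&=(2m-1)e(s)+\nu\,\mathbb E[IB(s')].
\end{aligned} \tag{C.3}
$$
The first line implies $\nu\ge(1-\eta)/q$. The second line and (C.1) give $U(s)\ge\nu(1-\eta)e(s)\ge(1-\eta)e(s)$.

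For the last claim, use $\Gamma z(s')\ge2\vartheta$ and $2m-1\le(2\beta+1)/q$:
$$
\begin{aligned}
\Gamma U(s)-B(s)
&\ge\nu\vartheta\,\mathbb E[I(e(s')+2D)]-(2m-1)e(s)\\
&\ge\frac{\vartheta(1-\eta)(1+q)-(2\beta+1)}q\,e(s)\ \ge\ \vartheta e(s).
\end{aligned}
$$
The final step uses $(1-\eta)(1+q)\ge q+1-2\eta$. This proves (C.2).

**Part II: The root.** Now write $q=q(s_o)$ and $\beta_0=\ln(1/\delta)/(1-\eta)$. Split the root rollout at once into $m_0=\lceil\beta_0/q\rceil$ rollouts. Advance each in turn until it ends or first exceeds $\sigma(s_o)$. If it exceeds that score, at a state $s'$, call $\mathrm{Descend}$ there. Stop making attempts once a call returns a state, and complete all leftover rollouts. Call this committed search $\mathcal B_\mu$.

For one attempt, let $I$ indicate that the score is exceeded, and put $D=\sigma(s')-\sigma(s_o)$ on that event. The Markov property gives $\mathbb E[I(D+e(s'))]=e(s_o)$. Define $z_0,U_0,\nu_0$ as in Part I. The same calculations give
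$$
z_0\ge1-\delta,\qquad \nu_0\ge\frac{1-\delta}q,\qquad
U_0\ge\frac{(1-\delta)(1-\eta)}q\,e(s_o).
$$
By (C.2), $B\le\Gamma U$. Also $\nu_0\mathbb E[IU(s')]\le U_0$ and $m_0\le(\beta_0+1)/q$. Therefore
$$
\mu C(\mathcal B_\mu)=m_0e(s_o)+\nu_0\mathbb E[IB(s')]\le\Lambda_0U_0,
\qquad
\Lambda_0:=\frac{\beta_0+1}{(1-\delta)(1-\eta)}+\Gamma.
$$

**Part III: Comparison.** Since $G\ge0$, we have $R(\mathcal B_\mu)\ge U_0+z_0\sigma(s_o)$. With Lemma 2, this gives
$$
R(\mathcal B_\mu)-\mu\frac{C(\mathcal B_\mu)}{\Lambda_0}
\ge z_0\bigl(R(\mathcal A)-\mu C(\mathcal A)\bigr)
\ge(1-\delta)R(\mathcal A)-\mu C(\mathcal A).
$$
The search $\mathcal B_\mu$ depends on $\mu$ only through the ranking, which also determines $q(\cdot)$. Lemma 5 thus gives $\Lambda(\delta)\le\Lambda_0$.

Take $\eta=1/(3+\ln(1/\delta))$. As $\delta\to0$, the first term of $\Lambda_0$ is $\ln(1/\delta)+O(1)$, and $\Gamma=4\ln\ln(1/\delta)+O(1)$.

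**Part IV: Lower bound.** Take horizon one, $\ell\equiv1$ and success probability $p$. Rewinding until success has $R=1$ and $C=1/p$. A committed search chooses $K$ before seeing any outcome. If it has $R\ge1-\delta$, Jensen's inequality gives
$$
(1-p)^{\mathbb EK}\le\mathbb E(1-p)^K\le\delta.
$$
Hence $\Lambda(\delta)\ge p\ln(1/\delta)/(-\ln(1-p))$. Let $p\to0$. $\square$

## Appendix D: Value Guidance

**Proof of Theorem 3. Part I: The gap.** For $h\in\{1,b\}$, define
$$
\varphi_h(s)=h\ln v(s)+\mathbf 1\{s\text{ is a successful terminal state}\}
$$
when $v(s)>0$. Give all states with $v=0$ a common score below every other score. Their gap is zero.

Along a rollout from a nonterminal $s$ with $v(s)>0$, the values $v_t=v(s_t)$ form a martingale. Let $M_t=\max_{j\le t}v_j$, and consider the Azéma–Yor-type process [14]
$$
X_t=h\ln M_t+v_t/M_t.
$$
It starts at $\varphi_h(s)+1$ and ends at the peak of $\varphi_h$ along the rollout.

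The quantity $h\ln M_t+v_{t+1}/M_t$ has conditional mean $X_t$. It equals $X_{t+1}$ unless $r=v_{t+1}/M_t$ lies in $(1,\kappa]$. In that case, $X_{t+1}$ minus this quantity is $h\ln r-(r-1)$. This difference is nonpositive for $h=1$, and nonnegative for $h=b$ by concavity of the logarithm. Thus
$$
\operatorname{gap}_{\varphi_1}(s)\le1\le\operatorname{gap}_{\varphi_b}(s).
$$

**Part II: Cost.** Apply Lemma 4 to $\varphi_b$, with $\mu=1$ and $\ell\equiv1$. The last winner has score at least $\varphi_b(s_o)$, so it is a success. Hence $1-\mathbb EK/2\ge b\ln p$.

For any search that succeeds almost surely, Lemma 2 applied to $\varphi_1$ gives $1-\mathbb EK\le\ln p$.

An inexact critic as in (2) changes each score by at most $b\epsilon$ and each gap by at most $2b\epsilon$. Terminal outcomes are observed, so their scores are unchanged. Lemma 4 with $\mu=1-2b\epsilon$ proves (2).

**Part III: Second moment.** Lemma 1 gives $\mathbb EZ=p$. For a race from $s$, let $r=v(s')/v(s)$. The sum of the two rollouts' values is a martingale, so $\mathbb Er\le2$.

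Let $Y$ be the smaller of the two full rollouts' peak values, divided by $v(s)$. Independence and Doob's inequality give $\Pr(Y\ge y)\le y^{-2}$ for $y\ge1$. Hence $\mathbb EY^{3/2}\le4$.

The smaller peak belongs to the loser. If the winner moved, its last step began at a value no greater than the loser's value at that time. Therefore $r\le\kappa Y$, and this also holds if it did not move. By Hölder's inequality,
$$
\mathbb Er^{1+a}\le(\mathbb Er)^{1-2a}(\mathbb Er^{3/2})^{2a}\le2^{1+2a}\kappa^{3a}=4.
$$
So $4^{-j}v(S_j)^{1+a}$, stopped at $N$, is a bounded supermartingale, and $\mathbb E4^{-N}\le p^{1+a}$.

A successful loser forces the winner to be a successful terminal state, which ends the search. Thus only the two rollouts of the last race can be successes. Each has weight $2^{-N}$, so $Z^2\le4\cdot4^{-N}$. $\square$

## Appendix E: Limiting Examples

**Proof of Proposition 1.** Condition on the seed. A surviving prefix is determined by its rung, so the prescribed numbers of children define a fixed tree of depth $n$. The search is independent bond percolation on this tree with retention probability $\rho$. If $t_i$ edges end at depth $i$, counting failed leaves gives
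$$
\mathbb EK\ge\sum_{i=1}^nt_i\rho^{i-1}\varepsilon.
$$
Give each edge ending at depth $i$ the resistance $\varepsilon/\rho^i$, and let $\Omega$ be the effective resistance from the root to depth $n$. Lyons' theorem [15] states that the root is connected to depth $n$ with probability at most $2/(1+\Omega)$.

Shorting each level gives $\Omega\ge\sum_i\varepsilon/(\rho^it_i)$. By Cauchy–Schwarz, $\Omega\,\mathbb EK\ge(n\varepsilon)^2$. Hence $R\le2\,\mathbb EK/(n\varepsilon)^2$. Average over the seed and use $n\varepsilon=\rho(k-1)$. $\square$

**Proof of Proposition 2.** Rewinding once to the last rung succeeds with probability
$$
\rho^n+\sum_{i=0}^{n-1}\rho^i\varepsilon\rho^{n-i}=(1+n\varepsilon)p.
$$
In a forward search with $K\le m$, halve the weight at every Split. Each leaf then has weight at least $2^{-(m-1)}$, and Lemma 1 gives $p\ge2^{-(m-1)}R$. $\square$

**Proof of Proposition 3. Part I: Upper bound.** Simulate the given search while keeping one spare rollout at every nonterminal node. To sample a child, split the spare and advance one copy. At the end, complete all spares without splitting. There are at most $nK$ of them, so at most $(n+1)K$ rollouts are used.

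**Part II: Lower bound.** Let all trajectories have length $n$, and give each node a hidden label. The root is *neutral*. A child of a neutral node at depths $1,\ldots,n-1$ is *hot* with probability $u$, and all other children of neutral nodes are neutral. A child of a hot node is *won* with probability $w$ and *lost* otherwise, and these two labels persist. The return is one exactly when the terminal label is won. The searcher sees only depths until a rollout ends, when all labels on its path are revealed.

A rewinding search can restart at the root until it sees a hot node, and then resample there until it succeeds. It has
$$
\mathbb EK\le\frac1{1-(1-u)^{n-1}}+\frac1w.
$$

In a forward search, any node with two or more children was first split while childless. At that moment its label had affected no observation, so it was hot with conditional probability at most $u$. The probability that some hot node has several children is therefore at most $u\,\mathbb EK$.

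The expected number of hot nodes is at most $u(n-1)\mathbb EK$, and the first child of each is won with probability $w$. Every success arises in one of these two ways. Almost-sure success thus requires
$$
\mathbb EK\ge\frac1{u(1+(n-1)w)}.
$$
Letting $u\to0$ and then $w\to0$, the ratio of this bound to the rewinding bound tends to $n-1$. $\square$
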